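\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\kb}{\kappa^{\mathrm{bin}}}
\newcommand{\kg}{\kappa^{\mathrm{gr}}}

\begin{document}
\begin{center}
{\Large\bfseries Sharp Ascent Thresholds and Loss Bounds\\[2pt]
for Length-Normalized Policy Updates\par}
\vspace{10pt}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A policy update that divides each rollout's score by its length can lower expected reward. Schwab found the critical length ratio for a softmax policy with three outcomes. For every number $m$ of outcomes, we determine the largest ratio $\kappa$ of longest to shortest length that guarantees ascent at all policies. It is $2+3m^{-1/3}+O(m^{-2/3})$ for binary rewards. For graded rewards and odd $m$ it equals $((\sqrt m+1)/(\sqrt m-1))^2$. We then bound the loss over an entire training path. With binary rewards, the expected flow multiplies the failure probability by at most $e^{(\kappa-2)_+}$, and no smaller constant is valid for all $m$. The loss is always temporary: the return converges to its maximum at rate $O(1/t)$ for every $\kappa$. With binary rewards, convergence extends to tabular autoregressive policies and to a baseline shared across requests. For arbitrary parameterizations we give a sharp condition for natural-gradient ascent and show that any $\kappa>1$ can drive the success probability to zero.
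\end{abstract}

\section{Introduction}
An agent may answer the same request in ten steps or in a thousand. Training procedures often average the score over the steps of each rollout, as in group relative policy optimization \cite{shao}. A short rollout then carries more weight than a long one with the same reward. Dr.~GRPO and DAPO both modify this averaging \cite{liu,yu}.

Schwab \cite{schwab} asked whether the resulting mean update $F=\E[T^{-1}(R-\E R)S]$ still increases expected reward. For a softmax policy with rewards $(0,1,1)$ and inverse lengths proportional to $(1,\kappa,1)$, Proposition~4.2 of that paper gives the value of $\kappa$ at which the sign changes, as a function of the policy. The same paper proves natural-gradient ascent on the full outcome simplex, gives a one-parameter descent example with $\kappa=100$, and reports an experiment in which return falls and then recovers. Its ascent conditions are local, and it makes no convergence claim.

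We address three questions left by that analysis: which length ratios are safe when there are many outcomes, how much can be lost at an unsafe ratio, and whether the loss is recovered.

\paragraph{Contribution and relation to prior work.}
The main results are the exact thresholds for every number of outcomes (Propositions~\ref{prop:binary} and~\ref{prop:graded}) and the optimal bound $e^{(\kappa-2)_+}$ on the growth of failure probability (Propositions~\ref{prop:loss} and~\ref{prop:sharp}). They are uniform over policies, reward patterns, and assignments of lengths. Section~\ref{sec:recovery} proves global convergence. Section~\ref{sec:geometry} extends the natural-gradient analysis of \cite{schwab} to all parameterizations.

Global convergence is known for the unnormalized softmax gradient \cite{agarwal,mei20,klein}, with an $O(1/t)$ rate \cite{mei20} and a logarithmic regret bound for the bandit flow \cite{walton}. Wang et al.\ extend the rate to stale rollouts \cite{wang}, and Hou et al.\ analyze the binary-reward flow without length weights \cite{hou}. Those dynamics improve the return monotonically, step by step or stage by stage. The field studied here does not, and in general it has no potential \cite[Proposition~5.1]{schwab}. Our convergence proof uses the standard conservation of the logit sum. It borrows the plan of first proving persistent exploration and then inducting backward from analyses of stochastic REINFORCE \cite{mei24,robertson}.

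\section{Background and model}\label{sec:model}
\subsection{The centered field}
We use the finite model of \cite{schwab}. A request $X$ has a fixed distribution with finite support. A trajectory $\tau$ has probability $p_\theta(\tau\mid X)>0$, smooth in $\theta$, on a fixed finite support. Its reward $R\in[0,1]$ and length $T$ do not depend directly on $\theta$. Its score is $S=\nabla_\theta\log p_\theta(\tau\mid X)$.

Multiplying all inverse lengths by a constant only rescales the update. We therefore put $w=T_{\max}/T$. A length ratio of at most $\kappa$ then gives
\begin{equation}\label{eq:range}
 1\leq w\leq\kappa.
\end{equation}
We allow all real weights satisfying \eqref{eq:range}. Every counterexample below can be taken with rational weights, and hence with integer lengths. Define
\begin{equation}
 J=\E[R],\qquad a=\nabla J=\E[RS],\qquad
 F=\E[w(R-J)S],\qquad D=a^\top F.
\end{equation}
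Centering rewards in a batch of $B$ independent, identically distributed request--trajectory pairs gives the mean update $(1-B^{-1})F$ \cite[Proposition~3.1]{schwab}. The \emph{expected flow} is $\dot\theta=F(\theta)$, along which $\dot J=D$. We write $J_t$ for the return at time $t$, $J_X=\E[R\mid X]$, and $x_+=\max(x,0)$.

\subsection{Softmax policies}
The \emph{softmax model} has one request and $m$ outcomes, with rewards $r_i$ and weights $w_i$. Outcome $i$ has mass $Z_i=e^{\theta_i}$ and probability $p_i=Z_i/Z$, where $Z=\sum_iZ_i$. Its score is $e_i-p$, so
\begin{equation}\label{eq:softmax}
 a_i=p_i(r_i-J),\qquad F_i=p_i\{w_i(r_i-J)-C\},\qquad C=\sum_jw_ja_j.
\end{equation}
Rewards in this model are assumed nonconstant, which gives $a\ne0$. If several requests have separate logits and baselines $J_X$, results for the softmax model apply to each request separately.

For binary rewards, let $Z_+$ and $Z_-$ be the total masses of successes and failures. Put $\mu_+=\E[w\mid R=1]$, $\mu_-=\E[w\mid R=0]$, and $\delta=\mu_+-\mu_-$. Then $C=J(1-J)\delta$, and
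\begin{equation}\label{eq:signs}
 F_i=\begin{cases}
 p_i(1-J)(w_i-J\delta),& r_i=1,\\
 -p_iJ\{w_i+(1-J)\delta\},& r_i=0.
 \end{cases}
\end{equation}

\section{Exact ascent thresholds}\label{sec:threshold}
\subsection{A fixed policy}
\begin{proposition}[Sign criterion]\label{prop:sign}
In the softmax model, let $\bar a=p^\top a$. Then
\begin{equation}\label{eq:D}
 D=\sum_iw_ia_i(a_i-\bar a),\qquad
 \min_{w\in[1,\kappa]^m}D=\|a\|^2-(\kappa-1)\sum_i\{a_i(\bar a-a_i)\}_+.
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:softmax}, $F_i=w_ia_i-p_iC$, which gives the first identity. The coefficients of the $w_i$ sum to $\|a\|^2$, because $\sum_ia_i=0$. The minimum assigns weight $\kappa$ to negative coefficients and weight one to the rest.
\end{proof}

For $p=(1/10,1/10,4/5)$ and $r=(0,1,1)$, the minimum vanishes at $\kappa=753/23$, the value found in \cite{schwab}. We now optimize over policies and rewards. Replacing $r$ by $1-r$ negates $a$ and $\bar a$ and preserves $D$. In proving ascent we may thus assume $\bar a\geq0$.

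\subsection{Binary rewards}
For integers $k,l\geq1$ and $0<u<k/(k+1)$, write $z=1-u$ and define
\begin{equation}\label{eq:kb}
 \varphi_{k,l}(u)=\frac{z^2+u^2/k+1/l}{uz(z-u/k)},\qquad
 \kb_m=1+\min_{k+l=m-1}\ \min_u\varphi_{k,l}(u).
\end{equation}
The inner minimum is attained, since $\varphi_{k,l}$ diverges at both endpoints.

\begin{proposition}[Binary threshold]\label{prop:binary}
Let $m\geq3$. If $\kappa\leq\kb_m$, then $D>0$ for every softmax policy, every nonconstant $r\in\{0,1\}^m$, and every $w\in[1,\kappa]^m$. If $\kappa>\kb_m$, some such choice has $D<0$. Moreover,
\begin{equation}\label{eq:kb-asymptotic}
 2+3m^{-1/3}\leq\kb_m\leq2+3m^{-1/3}+O(m^{-2/3}).
\end{equation}
Thus $2$ is the largest length ratio that guarantees ascent for all $m$.
\end{proposition}
\begin{proof}
Let there be $k+1$ successes and $l$ failures, with conditional probability vectors $\alpha$ and $\beta$. Then $a=J(1-J)(\alpha,-\beta)$ and $\bar a=J(1-J)\sigma$, where $\sigma=J\|\alpha\|^2-(1-J)\|\beta\|^2$. By \eqref{eq:D}, $D=J^2(1-J)^2\,\Gamma(\sigma)$, with
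\[
 \Gamma(x)=\sum_iw_i\alpha_i(\alpha_i-x)+\sum_jw_j\beta_j(\beta_j+x).
\]
Put $q=\|\alpha\|^2$. We may assume $0\leq\sigma<q$. The function $\Gamma$ is affine and $\Gamma(0)>0$, so it suffices to prove $\Gamma(q)\geq0$. Since $\sum_i\alpha_i(\alpha_i-q)=0$ and $\|\beta\|^2\geq1/l$,
\begin{equation}\label{eq:gamma}
 \Gamma(q)\geq q+1/l-(\kappa-1)N,\qquad N=\sum_i\alpha_i(q-\alpha_i)_+.
\end{equation}
This settles the case $N=0$.

Suppose $N>0$. The set $I=\{i:\alpha_i<q\}$ is nonempty and omits a largest coordinate of $\alpha$, so $1\leq|I|\leq k$. Put
\[
 u=\sum_{i\in I}\alpha_i,\qquad z=1-u,\qquad
 q_0=\sum_{i\in I}\alpha_i^2\geq u^2/k,\qquad
 q_1=\sum_{i\notin I}\alpha_i^2\leq z^2.
\]
Then $N=uq-q_0=uq_1-zq_0$, and
\[
 \frac{q+1/l}{N}=\frac{q_0+q_1+1/l}{uq_1-zq_0}.
\]
Where its denominator is positive, this fraction increases with $q_0$. It decreases with $q_1$, because that derivative has numerator $-q_0-u/l$. Lowering $q_0$ to $u^2/k$ and raising $q_1$ to $z^2$ keep the denominator positive. Hence $u<k/(k+1)$ and the fraction is at least $\varphi_{k,l}(u)\geq\kb_m-1$. By \eqref{eq:gamma}, $\Gamma(q)\geq0$ when $\kappa\leq\kb_m$.

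For the converse, take minimizers $k,l,u$ in \eqref{eq:kb}. Let $\alpha=(z,u/k,\ldots,u/k)$ and let $\beta$ be uniform. Give weight $\kappa$ to the last $k$ successes and weight one to all other outcomes. Then
\[
 \Gamma(q)=uz(z-u/k)\{\varphi_{k,l}(u)-(\kappa-1)\}<0.
\]
Since $\sigma\to q$ as $J\to1$, we have $D<0$ for $J$ close to one.

For the lower bound in \eqref{eq:kb-asymptotic}, put $\xi=z/u$ and use $1/k+1/l\geq4/m$. The arithmetic--geometric mean inequality gives
\[
 \varphi_{k,l}(u)\geq\frac{z^2+4u^2/m}{uz^2}
 \geq1+\frac\xi2+\frac\xi2+\frac4{m\xi^2}\geq1+3m^{-1/3}.
\]
For the upper bound, take $m$ large, $|k-l|\leq1$, and $z=2m^{-1/3}$. Then
\[
 \varphi_{k,l}(u)=\frac{1+m^{-1/3}+O(m^{-2/3})}{1-2m^{-1/3}+O(m^{-2/3})}
 =1+3m^{-1/3}+O(m^{-2/3}).\qedhere
\]
\end{proof}

For $m=3$, the substitution $x=z-u$ gives $\varphi_{1,1}=2(3+x^2)/\{x(1-x^2)\}$. Its minimum is at $x^2=2\sqrt7-5$, so $\kb_3\approx18.209$. This is consistent with the grid enumeration in \cite{schwab}, which finds no descent at ratio $10$ and three descent policies at ratio $20$. The safe ratio for three outcomes is about nine times its limiting value.

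\subsection{Graded rewards}
Let $\kg_m$ be the solution greater than one of
\begin{equation}\label{eq:kg}
 \frac{(\kappa-1)^2}{\kappa}=\frac{4m}{\lfloor(m-1)^2/4\rfloor}.
\end{equation}
Thus $\kg_m=1+4m^{-1/2}+O(m^{-1})$, and $\kg_m=\bigl((\sqrt m+1)/(\sqrt m-1)\bigr)^2$ for odd $m$.

\begin{proposition}[Graded threshold]\label{prop:graded}
Let $m\geq3$. If $\kappa\leq\kg_m$, then $D>0$ for every softmax policy, every nonconstant $r\in[0,1]^m$, and every $w\in[1,\kappa]^m$. If $\kappa>\kg_m$, some such choice has $D<0$.
\end{proposition}
\begin{proof}
Assume $\bar a\geq0$, let $a_1>0$ be a largest coordinate of $a$, and put $g=a/a_1$. Then $D=a_1^2\,\Gamma(p^\top g)$, where now $\Gamma(x)=\sum_iw_ig_i(g_i-x)$ and $0\leq p^\top g<1$. As before, it suffices to prove $\Gamma(1)\geq0$.

Among $g_2,\ldots,g_m$, let $k$ be nonnegative, with sum $u$. The other $l=m-1-k\geq1$ have sum $-(1+u)$. If $k=0$, all terms of $\Gamma(1)$ are nonnegative. Otherwise Cauchy--Schwarz within each group gives $\Gamma(1)\geq P(u)$, where
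\begin{align*}
 P(u)&=\frac{(1+u)^2}{l}+(1+u)-\kappa\Bigl(u-\frac{u^2}{k}\Bigr)\\
 &=\Bigl(\frac1l+\frac\kappa k\Bigr)u^2-\Bigl(\kappa-1-\frac2l\Bigr)u+1+\frac1l.
\end{align*}
The discriminant of $P$ is $(\kappa-1)^2-4\kappa m/(kl)$. Since $kl\leq\lfloor(m-1)^2/4\rfloor$, it is nonpositive for $\kappa\leq\kg_m$. This proves ascent.

Now let $\kappa>\kg_m$ and choose $k+l=m-1$ with $|k-l|\leq1$. The discriminant is positive, which also implies $\kappa-1>2/l$. Thus $P(u)<0$ at the vertex $u>0$. Let $g$ consist of a first entry $1$, then $k$ entries $u/k$, and then $l$ entries $-(1+u)/l$. Give the middle group weight $\kappa$ and the other outcomes weight one, so that $\Gamma(1)=P(u)<0$. Choose an interior $p$ close enough to $e_1$ that $\Gamma(p^\top g)<0$. For small $\varepsilon>0$, the rewards $r_i=1/2+\varepsilon g_i/p_i$ lie in $[0,1]$. They give $J=1/2$, $a=\varepsilon g$, and $D=\varepsilon^2\Gamma(p^\top g)<0$.
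\end{proof}

For example, $\kg_3=7+4\sqrt3$, $\kg_9=4$, and $\kg_{121}=1.44$. With graded rewards, no ratio above one is safe for all $m$.

\section{Cumulative loss along the flow}\label{sec:loss}
The sign of $D$ does not say how far the return can fall. By \eqref{eq:signs}, a success loses mass only if $w_i<J\delta$. This forces $\delta>0$ and therefore
\begin{equation}\label{eq:removal}
 w_i<\mu_+-\mu_-.
\end{equation}
Removing such mass raises the mean weight $\mu_+$, which cannot exceed $\kappa$. Other successes may grow and lower the mean again, so we need a quantity that is monotone under both changes.

\subsection{A uniform bound}
\begin{proposition}[Mass retention]\label{prop:mass}
Let $Z_i(t)>0$, $i\in I$, be finitely many continuously differentiable functions on $[t_0,t_1]$, with weights $w_i\in[1,\kappa]$. Put $Z_I=\sum_iZ_i$ and $\mu=\sum_iw_iZ_i/Z_I$. Let $\gamma>0$, and suppose $\dot Z_i\geq0$ whenever $w_i\geq\mu-\gamma$. Then
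\begin{equation}\label{eq:mass}
 Z_I(t_1)\geq Z_I(t_0)\exp\Bigl\{-\Bigl(\frac{\kappa-1}{\gamma}-1\Bigr)_+\Bigr\}.
\end{equation}
\end{proposition}
\begin{proof}
Define
\[
 \Psi(t)=\max_{c\in\R}\psi(t,c),\qquad
 \psi(t,c)=e^{c/\gamma}\sum_iZ_i(t)(w_i-c)_+.
\]
The maximum exists because $\psi$ vanishes for $c\geq\kappa$ and tends to zero as $c\to-\infty$. The right derivative of $\psi$ in $c$ is $\gamma^{-1}e^{c/\gamma}\sum_{w_i>c}Z_i(w_i-c-\gamma)$. It is positive for $c<\mu-\gamma$, since the outcomes with $w_i>c$ have mean weight at least $\mu$. Every maximizer $c_*$ therefore satisfies $c_*\geq\mu-\gamma$.

The coefficients $e^{c/\gamma}(w_i-c)_+$ are at most $\gamma e^{\kappa/\gamma-1}$, so $\Psi$ is Lipschitz. Fix an interior time $t$ at which it is differentiable, and a maximizer $c_*$ at that time. The function $\Psi-\psi(\cdot,c_*)$ is nonnegative and vanishes at $t$. Hence
\[
 \dot\Psi(t)=e^{c_*/\gamma}\sum_i\dot Z_i(t)(w_i-c_*)_+\geq0,
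\]
and $\Psi$ is nondecreasing. The choice $c=\mu-\gamma$ and the bound on the coefficients give
\begin{equation}\label{eq:sandwich}
 \gamma Z_Ie^{\mu/\gamma-1}\leq\Psi\leq\gamma Z_Ie^{\kappa/\gamma-1}.
\end{equation}
No mass decreases while $\mu<1+\gamma$. If this holds throughout, \eqref{eq:mass} follows. Otherwise let $t_*$ be the first time with $\mu\geq1+\gamma$. Then $Z_I(t_*)\geq Z_I(t_0)$, and \eqref{eq:sandwich} at $t_*$ and $t_1$ gives $Z_I(t_1)\geq Z_I(t_*)e^{(1+\gamma-\kappa)/\gamma}$.
\end{proof}

The next proof uses only the signs in \eqref{eq:signs}, so it allows coordinatewise learning rates.

\begin{proposition}[Loss bound]\label{prop:loss}
In the softmax model with binary rewards, let $\dot\theta=\Lambda(t)F(\theta)$, where $\Lambda(t)$ is continuous, diagonal, and nonnegative. For every $m$, every initial policy, and all $t_0\leq t_1$,
\begin{equation}\label{eq:loss}
 1-J_{t_1}\leq e^{(\kappa-2)_+}(1-J_{t_0}),\qquad
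 J_{t_1}\geq e^{-(\kappa-2)_+}J_{t_0}.
\end{equation}
\end{proposition}
\begin{proof}
Exchanging the labels replaces $F$ by $-F$ and $J$ by $1-J$. Together with time reversal, this turns the first inequality into the second. We prove the first, with $t_0=0$.

If $\kappa\leq2$, then $|\delta|\leq1\leq w_i$. By \eqref{eq:signs}, $Z_+$ is nondecreasing and $Z_-$ is nonincreasing, as required. Let $h=\kappa-1>1$, and shift the logits so that $Z_-(0)=1$. There is nothing to prove if $1-J_0\geq e^{-(h-1)}$, so assume
\begin{equation}\label{eq:odds}
 Z_+(0)>e^{h-1}-1.
\end{equation}

We claim that $(1-J)(\mu_--\mu_+)<1$ at all times. Suppose not, and let $t_*\geq0$ be the first time at which this fails. By \eqref{eq:signs}, every failure mass is nonincreasing on $[0,t_*]$. Put
\[
 \nu=\sum_{r_j=0}(w_j-1)Z_j(t_*)=Z_-(t_*)\{\mu_-(t_*)-1\}.
\]
At time $t_*$,
\[
 Z_++Z_-\leq Z_-(\mu_--\mu_+)\leq\nu\leq hZ_-\leq h.
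\]
In particular, $0<\nu\leq h$ and $Z_+(t_*)\leq(1-1/h)\nu$. On $[0,t_*]$ we have $Z_-\leq1$ and $Z_-(\mu_--1)\geq\nu$, so $\mu_-\geq1+\nu$. By \eqref{eq:removal}, Proposition~\ref{prop:mass} applies to the successes with $\gamma=1+\nu$. With $v=h/(1+\nu)$, it gives
\[
 Z_+(0)\leq(1-1/h)\,\nu\,e^{(v-1)_+}.
\]
If $v\leq1$, use $\nu\leq h\leq e^{h-1}$. If $v>1$, use $\nu=(h-v)/v\leq h-v\leq e^{h-v}$. In both cases
\[
 Z_+(0)\leq(1-1/h)e^{h-1}\leq e^{h-1}-1.
\]
This contradicts \eqref{eq:odds} and proves the claim.

Consequently $Z_-(t_1)\leq1$. Since $\mu_-\geq1$, Proposition~\ref{prop:mass} with $\gamma=1$ gives $Z_+(t_1)\geq e^{-(h-1)}Z_+(0)$. Therefore
\[
 \frac1{1-J_{t_1}}=1+\frac{Z_+(t_1)}{Z_-(t_1)}
 \geq e^{-(h-1)}\{1+Z_+(0)\}=\frac{e^{-(\kappa-2)}}{1-J_0}.\qedhere
\]
\end{proof}

\subsection{A matching construction}
The bound is approached by the ordinary flow, with $\Lambda=I$. A group of identical outcomes changes its total mass at a rate inversely proportional to its size. Groups of very different sizes can therefore be made to disappear one at a time, starting with the longest successes.

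\begin{proposition}[Optimality of the loss bound]\label{prop:sharp}
For every $\kappa\geq1$,
\begin{equation}
 \sup\frac{1-J_t}{1-J_0}=\sup\frac{J_0}{J_t}=e^{(\kappa-2)_+},
\end{equation}
where the suprema range over binary softmax models with weights in $[1,\kappa]$, initial policies, and times $t\geq0$ of the expected flow.
\end{proposition}
\begin{proof}
Label exchange and time reversal show that the suprema agree. By Proposition~\ref{prop:loss}, it remains to bound the first from below for $\kappa>2$.

\emph{Initial masses.} Fix $\lambda\in(1,\kappa-1)$ and an integer $n\geq1$, and put $\Delta=(\kappa-1-\lambda)/n$. Group $0$ consists of failures of weight one. For $1\leq k\leq n$, group $k$ consists of successes of weight $\omega_k=1+(k-1)\Delta$. Group $n+1$ consists of successes of weight $\omega_{n+1}=\kappa$. Write $M_k$ for the total mass of group $k$. Choose the initial masses $M_k^0$ so that $M_0^0=\varepsilon$ and
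\[
 U_k:=\sum_{j\geq k}M_j^0=(1+\Delta/\lambda)^{-(k-1)},\qquad1\leq k\leq n+1.
\]
Groups $k,\ldots,n+1$ together have initial mean weight $1+(k-1)\Delta+\lambda$. This holds for $k=n+1$, and follows by downward induction from $U_{k+1}(\lambda+\Delta)=U_k\lambda$.

Let $Q_k$ be the initial mass vector with coordinates $1,\ldots,k$ set to zero. For $1\leq k\leq n$, let $L_k$ be the segment from $Q_{k-1}$ to $Q_k$. Along $L_k$, mass is removed from the successful group of least remaining weight. Thus $\delta\geq\omega_k+\lambda-1$ on $L_k$, and also $J\geq U_{n+1}/(U_{n+1}+\varepsilon)$. For all small $\varepsilon$, it follows that $J\delta>\omega_k$ on each $L_k$. Fix such an $\varepsilon$. There are $\eta>0$ and compact neighborhoods $W_k$ of $L_k$ in the nonnegative orthant on which
\begin{equation}\label{eq:margin}
 J\delta\geq\omega_k+\eta,\qquad M_0\geq\eta,\qquad M_{n+1}\geq\eta.
\end{equation}

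\emph{Group sizes.} Split group $k$ equally among $N_k$ outcomes, where $N_k=N^{2k}$ for $1\leq k\leq n+1$ and $N_0=N^{2n+2}$. By uniqueness of solutions, logits within a group remain equal. In the time variable $\dd s=(1-J)\,\dd t/Z$, equation~\eqref{eq:signs} becomes
\begin{equation}\label{eq:groups}
 \frac{\dd}{\dd s}\frac1{M_k}=\frac{J\delta-\omega_k}{N_k}\quad(k\geq1),\qquad
 \frac{\dd}{\dd s}\frac1{M_0}=\frac{J\{1+(1-J)\delta\}}{(1-J)N_0}.
\end{equation}
On the sets $W_k$, the derivative of $1/M_j$ is $O(1/N_j)$ for every $j$, and $\dd s/\dd t$ is bounded away from zero. Constants here and below do not depend on $N$.

\emph{Successive removal.} Put $s_0=0$ and $s_k=N^{2k+1}$ for $1\leq k\leq n$. We show by induction that $M(s_k)=Q_k+O(1/N)$. Assume this for $k-1$, and follow the solution from $s_{k-1}$ for as long as it stays in $W_k$ and $s\leq s_k$. By \eqref{eq:margin} and \eqref{eq:groups}, $M_1,\ldots,M_k$ decrease. Every other mass changes by $O(s_k/N^{2k+2})=O(1/N)$. The solution thus stays within $O(1/N)$ of $L_k$. For large $N$ it cannot leave $W_k$, and it reaches $s_k$ in finite time. At that time
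\[
 1/M_k(s_k)\geq\eta(s_k-s_{k-1})/N^{2k}\geq\eta N/2,
\]
which completes the induction.

At $s_n$, the ratio $(1-J_t)/(1-J_0)$ tends to $(1+\varepsilon)/(U_{n+1}+\varepsilon)$ as $N\to\infty$. Letting $\varepsilon\to0$ shows that the supremum is at least
\[
 \frac1{U_{n+1}}=\Bigl(1+\frac{\kappa-1-\lambda}{n\lambda}\Bigr)^n.
\]
Finally, let $n\to\infty$ and then $\lambda\to1$.
\end{proof}

\begin{remark}[Nearly complete loss]
Let $0<\varepsilon<1$. Use three groups with masses $(M_0,M_1,M_2)=(\varepsilon,1,\varepsilon^2)$ and weights $(1,1,\kappa)$, where $\kappa\geq1+3/\varepsilon^2$. Then $J\delta=(\kappa-1)M_2/Z>1$ on $L_1$, so the same argument removes group $1$. For large $N$, the success probability falls from above $1-\varepsilon$ to below $\varepsilon$.
\end{remark}

\section{Recovery and convergence}\label{sec:recovery}
\subsection{Autoregressive policies}
In the \emph{tree model}, each request has a finite rooted tree whose leaves are its trajectories. Each leaf has a fixed reward and weight. Every internal node $v$ has its own logits and selects its child $c$ with probability $\pi_c=e^{\theta_c}/Z_v$, where $Z_v$ sums $e^{\theta_c}$ over the children of $v$. The softmax model is a single tree of depth one.

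\begin{proposition}[Convergence for binary rewards]\label{prop:tree}
In the tree model with binary rewards, let $\dot\theta=\E[w(R-b_X(t))S]$, where each request's baseline is a continuous function of time with values in $[0,1]$. For every $\kappa$ and every initial policy, the success probability tends to one for each request that has a successful leaf. This includes the expected flow, for which $b_X(t)=J_t$.
\end{proposition}
\begin{proof}
Fix a request and write $b$ for its baseline. Let $P_v$ be the probability of drawing this request and reaching $v$. Let $V_v$ and $f_v$ be the conditional means of $R$ and $w(R-b)$ given that $v$ is reached. Then $|f_v|\leq\kappa$, and for each child $c$ of $v$,
\[
 \dot\theta_c=P_v\pi_c(f_c-f_v).
\]
The field is bounded, so the solution exists for all time. The sum of the logits at $v$ is constant, so $Z_v$ is bounded below by a positive constant. Put $y_c=e^{-\theta_c}$ and $s_v(t)=\int_0^t(P_v/Z_v)\,\dd t$. Then
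\begin{equation}\label{eq:reciprocal}
 \frac{\dd y_c}{\dd s_v}=f_v-f_c,\qquad
 \pi_c=\frac1{y_cZ_v},\qquad \prod_cy_c\ \text{is constant}.
\end{equation}

We first show that every $s_v$ tends to infinity. Suppose $\int_0^\infty P_v\,\dd t=\infty$, as is true at the root. If $s_v$ were bounded, each $y_c$ would be bounded above. By the product constraint, each would also be bounded away from zero. Then $Z_v$ would be bounded and $s_v$ would diverge, a contradiction. Thus $s_v\to\infty$, and
\[
 \int_0^\infty P_c\,\dd t=\int_0^\infty\frac{\dd s_v}{y_c}
 \geq\int_0^\infty\frac{\dd s}{y_c(0)+2\kappa s}=\infty.
\]
Induction from the root proves the assertion.

Call a node \emph{viable} if its subtree contains a successful leaf. We show by induction from the leaves that $V_v\to1$ at every viable node. This is immediate at a leaf. At a viable internal node, let $c$ be a viable child and $c'$ any nonviable child. Then
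\[
 f_c\geq(1-b)V_c-\kappa(1-V_c),\qquad f_{c'}\leq-b.
\]
By \eqref{eq:reciprocal} and the induction hypothesis,
\[
 \frac{\dd}{\dd s_v}(y_{c'}-y_c)=f_c-f_{c'}
 \geq1-(\kappa+1)(1-V_c)\longrightarrow1.
\]
Since $y_c>0$ and $s_v\to\infty$, we obtain $y_{c'}\to\infty$ and $\pi_{c'}\to0$. The viable children have total probability tending to one, so $V_v\to1$.
\end{proof}

\subsection{Graded rewards and the rate}
\begin{proposition}[Convergence rate]\label{prop:rate}
In the softmax model with rewards in $[0,1]$, let $r_*=\max_ir_i$. For every $\kappa$ and every initial policy, the expected flow satisfies $r_*-J_t=O(1/t)$. The constant depends on the model and the initial policy.
\end{proposition}
\begin{proof}
The derivation of \eqref{eq:reciprocal}, the lower bound on $Z$, and the divergence of $s=\int_0^t\dd t/Z$ did not use binary rewards. Let outcome $1$ be optimal. Put $\Delta_i=r_*-r_i$ and $G(s)=\int_0^s(r_*-J)\,\dd s$. Integrating \eqref{eq:reciprocal} gives
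\[
 y_i-y_1=y_i(0)-y_1(0)+w_1G+w_i(\Delta_is-G).
\]
Since $y_1>0$, $G\geq0$, and the weights lie in $[1,\kappa]$,
\begin{equation}\label{eq:ylower}
 y_i\geq\Delta_is-(\kappa-1)(G-\Delta_is)_+-y_1(0).
\end{equation}
Let $d=\limsup_{s\to\infty}G(s)/s$. If $\Delta_i\geq d$, then \eqref{eq:ylower} gives $y_i\geq\Delta_is-o(s)$. Suppose $d>0$. Every outcome with $\Delta_i\geq d$ then has $p_i\to0$, so
\[
 d\leq\limsup(r_*-J)\leq\max\{\Delta_i:\Delta_i<d\}<d.
\]
Hence $d=0$. It follows that $y_i\geq\Delta_is-o(s)$ for all $i$, and
\begin{equation}\label{eq:gap}
 r_*-J=\sum_{\Delta_i>0}\frac{\Delta_i}{y_iZ}=O\Bigl(\frac1{sZ}\Bigr)\longrightarrow0.
\end{equation}

It remains to compare $sZ$ with $t$. Let $I$ be the set of optimal outcomes, $\mu$ their mean weight, and $H=\E[w]$. In \eqref{eq:softmax},
\[
 C=(r_*-J)H-\sum_jp_jw_j\Delta_j\leq(r_*-J)(H-1).
\]
Thus $F_i\geq p_i(r_*-J)(w_i-H+1)$ for $i\in I$. By \eqref{eq:gap}, there is a time after which $H\leq\mu+1/2$ and $Z_I\geq Z/2$. On every later interval, Proposition~\ref{prop:mass} applies to $I$ with $\gamma=1/2$. Before that time $Z$ is bounded above, and it is always bounded below. There is therefore a constant $c_1$ with $Z(s')\leq c_1Z(s)$ for all $s'\leq s$. Hence $t=\int_0^sZ(s')\,\dd s'\leq c_1sZ(s)$, and \eqref{eq:gap} gives the rate.
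\end{proof}

\section{Shared baselines and policy geometry}\label{sec:geometry}
\subsection{A baseline shared across requests}
Sharing the baseline preserves convergence in Proposition~\ref{prop:tree}, but it leaves no safe length ratio above one. Take two equally likely requests, of which the second always fails. Give the first a softmax policy $(x,y,z)$, rewards $(0,1,1)$, and weights $(1,\kappa,1)$. The shared baseline is $J=(1-x)/2$. As $(x,y,z)\to(0,1/4,3/4)$,
\[
 \frac ax\to\frac12\Bigl(-1,\frac14,\frac34\Bigr),\qquad
 F\to\frac{3(\kappa-1)}{64}(0,1,-1),\qquad
 \frac Dx\to-\frac{3(\kappa-1)}{256}.
\]
Descent thus occurs for every $\kappa>1$.

\subsection{Natural gradients on restricted families}
Return to the general model of Section~\ref{sec:model}, with any baseline $b(X)$. Put $A=R-b(X)$, and let $\mathcal I^+$ be the pseudoinverse of the Fisher matrix $\mathcal I=\E[SS^\top]$. For $a\ne0$, define
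\begin{equation}
 D_{\rm nat}=a^\top\mathcal I^+\E[wAS],\qquad
 \rho=\Bigl(\frac{a^\top\mathcal I^+a}{\E[A^2]}\Bigr)^{1/2}\in(0,1].
\end{equation}
The first quantity is the return derivative along the natural update. By the least-squares interpretation of the natural gradient \cite{kakade}, $\rho^2$ is the fraction of $\E[A^2]$ explained by linear regression on the score.

\begin{proposition}[Natural-gradient threshold]\label{prop:natural}
For every parameterization,
\begin{equation}\label{eq:natural}
 D_{\rm nat}\geq\tfrac12\rho\,\E[A^2]\{(1+\rho)-\kappa(1-\rho)\}.
\end{equation}
In particular, $\kappa(1-\rho)<1+\rho$ implies ascent. For every $\rho\in(0,1)$ and $\kappa\geq1$, equality holds in a one-parameter model with binary rewards and baseline $J$.
\end{proposition}
\begin{proof}
Since $\E[AS]=a$, the variable $\widehat A=a^\top\mathcal I^+S$ is the orthogonal projection of $A$ onto the span of the score coordinates. Thus $\E[A\widehat A]=\E[\widehat A^2]=\rho^2\E[A^2]$, and Cauchy--Schwarz gives $\E|A\widehat A|\leq\rho\E[A^2]$. Inequality~\eqref{eq:natural} now follows from
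\[
 D_{\rm nat}=\E[wA\widehat A]
 \geq\frac{\kappa+1}2\E[A\widehat A]-\frac{\kappa-1}2\E|A\widehat A|.
\]
For equality, let $R$ be a fair bit and $\zeta$ an independent sign with mean $\rho$. Tilt their joint law by $\exp\{\theta\zeta(2R-1)\}$. At $\theta=0$ we have $A=R-1/2$, $S=2\zeta A$, $\mathcal I=1$, and $a=\rho/2$. The explained fraction is therefore $\rho^2$, and $A\widehat A=\rho\zeta/4$. Take $w=1$ when $\zeta=1$ and $w=\kappa$ otherwise. Then $D_{\rm nat}=\rho\{(1+\rho)-\kappa(1-\rho)\}/8$.
\end{proof}

On the full simplex with $b(X)=J_X$, we have $\rho=1$, and \eqref{eq:natural} recovers ascent for all $\kappa$, as in \cite[Proposition~4.3]{schwab}. The restricted example of that paper has $\rho^2=5329/6309$. At that policy, every assignment of lengths with ratio below $23.7$ gives ascent.

\subsection{Permanent loss}
Without control of $\rho$, both the loss bound and recovery can fail at length ratios arbitrarily close to one. Nota and Thomas show that a different non-gradient update, arising from discounting, can converge to a worst policy \cite{nota}.

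\begin{proposition}[Collapse under parameter restriction]\label{prop:collapse}
For every $\kappa>1$ there is an analytic family $(p_\theta)_{\theta\in\R}$ on the four outcomes $(R,w)\in\{0,1\}\times\{1,\kappa\}$ with $\sup_\theta J=1$ and the following property. From every initial parameter, $J\to0$ along the maximal forward solution of both $\dot\theta=F$ and $\dot\theta=F/\mathcal I$.
\end{proposition}
\begin{proof}
An interior distribution on these outcomes is specified by $J\in(0,1)$ and $\mu_\pm\in(1,\kappa)$. Put $\ell=\log\{J/(1-J)\}$ and $c=(1-J)\mu_++J\mu_-$, so that $\mu_+=c+J\delta$ and $\mu_-=c-(1-J)\delta$. With primes denoting derivatives in $\theta$, the score identity gives
\begin{equation}\label{eq:oneform}
 F=(J\mu_+)'-J\{J\mu_++(1-J)\mu_-\}'=J(1-J)(c\ell'+\delta').
\end{equation}
This is the one-parameter form of \cite[Proposition~4.1]{schwab}. Let $c_0=(1+\kappa)/2$, and define the family by
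\[
 c=c_0+\varepsilon\cos\theta,\qquad
 \delta=-c_0\varepsilon\sin\theta-\frac{\varepsilon^2}4\sin2\theta,\qquad
 \ell=\varepsilon\sin\theta-\frac{\varepsilon^2\theta}{4\kappa}.
\]
For small $\varepsilon>0$, the quantities $\mu_+$, $\mu_-$, and $c$ lie in $(1,\kappa)$ for all $\theta$. Direct differentiation gives
\[
 c\ell'+\delta'=\frac{\varepsilon^2}2-\frac{c\,\varepsilon^2}{4\kappa}\geq\frac{\varepsilon^2}4.
\]
Thus $F>0$ everywhere, which also implies $\mathcal I>0$. Both flows have smooth positive velocity, so $\theta\to+\infty$ along every maximal forward solution. Finally, $J\to0$ as $\theta\to+\infty$, and $J\to1$ as $\theta\to-\infty$.
\end{proof}

\section{Discussion}
The thresholds and the loss bound assume one logit per outcome and a baseline equal to the return of the request. They are worst-case statements. The descent examples in Proposition~\ref{prop:binary} have success probability near one, and the construction in Proposition~\ref{prop:sharp} uses very many outcomes. The best loss constant for a fixed $m$ is not determined here.

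The results concern the expected field and its flow. They do not cover sampling noise, finite steps, clipping, or momentum. For trees we prove convergence only with binary rewards and give no rate. The branching experiment in \cite{schwab} has graded rewards and parameters shared across requests, so its recovery does not follow from Section~\ref{sec:recovery}. We leave open whether the flow converges on every tree with graded rewards and request-specific baselines.

\section{Conclusion}
For a softmax policy with binary rewards, length normalization always gives ascent when lengths differ by a factor of at most two. At a larger ratio $\kappa$, the worst-case growth factor of the failure probability is exactly $e^{\kappa-2}$, and the flow still converges to full success. Graded rewards reduce the safe ratio to $1+4m^{-1/2}+O(m^{-1})$ but preserve convergence. In a restricted family, natural-gradient ascent depends on how much of the centered reward the score explains, and any ratio above one permits permanent loss.

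\begin{thebibliography}{99}
\small
\bibitem{agarwal} A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. arXiv:1908.00261, 2019.
\bibitem{hou} Y.~Hou, X.~Pan, F.~Zhang, J.~Pan, Z.~Hou, D.~Bergemann, and Z.~Yang. Diversity-preserving RLVR via information projection. arXiv:2612.38168, 2026.
\bibitem{kakade} S.~Kakade. A natural policy gradient. In \emph{Advances in Neural Information Processing Systems}, 2001.
\bibitem{klein} S.~Klein, S.~Weissmann, and L.~D\"oring. Beyond stationarity: Convergence analysis of stochastic softmax policy gradient methods. arXiv:2310.02671, 2023.
\bibitem{liu} Z.~Liu et al. Understanding R1-Zero-like training: A critical perspective. arXiv:2503.20783, 2025.
\bibitem{mei20} J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. arXiv:2005.06392, 2020.
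\bibitem{mei24} J.~Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. In \emph{Advances in Neural Information Processing Systems}, 2024.
\bibitem{nota} C.~Nota and P.~S. Thomas. Is the policy gradient a gradient? In \emph{Proceedings of AAMAS}, 2020.
\bibitem{robertson} S.~Robertson et al. REINFORCE converges to optimal policies with any learning rate. In \emph{Advances in Neural Information Processing Systems}, 2025.
\bibitem{schwab} L.~D. Schwab. Ascent conditions for length-normalized single-rollout policy updates. arXiv:2610.14670, 2026.
\bibitem{shao} Z.~Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.
\bibitem{walton} N.~Walton. A short note on soft-max and policy gradients in bandits problems. arXiv:2007.10297, 2020.
\bibitem{wang} Z.~Wang, Y.~Chen, Y.~Li, and B.~Ding. Fine-tuning on self-generated and reward-weighted data: Learning dynamics, convergence rates, and benefits of off-policyness. arXiv:2609.36945, 2026.
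\bibitem{yu} Q.~Yu et al. DAPO: An open-source LLM reinforcement learning system at scale. arXiv:2503.14476, 2025.
\end{thebibliography}
\end{document}
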